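\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Testing Sign Congruence Among Many Parameters\\ With Correlated Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact size of tests of the hypothesis that $K\ge2$ parameters share a sign, given correlated and (asymptotically) normal estimators. If no correlation is negative, the least favorable configuration for the likelihood ratio test has one parameter at infinity and all others at zero. Its critical value is therefore a chi-bar-square quantile in dimension $K-1$. For $K\ge3$, this configuration was previously known to be least favorable under independence or for the max statistic. If correlations are unrestricted, we show that a test based on sums of positive and negative parts has its worst case on a coordinate axis, so that $K$ line searches calibrate it exactly. At $K=2$, the two results reduce to the two cases of the main theorem in \citet{MMS}. We also give feasible versions of the tests and show that the first result needs a restriction on correlations.
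\end{abstract}

\section{Introduction}

Applied researchers often want to know whether several effects point in the same direction. A program may help some groups and harm others, its impact may reverse over time, or variants of it may fall on different sides of a common control. Related questions arise in the analysis of marginal treatment effects \citep{BMW,Kowalski} and of instrument validity \citep{Kim}. Many of these problems involve more than two parameters, and the estimators are correlated because they use the same observations.

The subject of this paper is the null hypothesis
\begin{equation}\label{eq:null}
H_0:\ \mu_k\ge0\text{ for all }k=1,\dots,K\quad\text{or}\quad\mu_k\le0\text{ for all }k=1,\dots,K.
\end{equation}
For $K=2$, \citet[MMS henceforth]{MMS} recommend a test that they trace to \citet{RCS}. It rejects if the estimates have opposite signs and both $t$-statistics are large in absolute value. Their Theorem 2.1 shows that its size is exactly $\alpha$ under a simple calibration. With nonnegative correlation, one uses the one-sided critical value, as if one parameter were infinite and the other zero. With negative correlation, one maximizes the rejection probability along a coordinate axis.

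We extend both cases of that theorem to every $K$. First, if all correlations are nonnegative, the likelihood ratio (LR) test is calibrated exactly by sending one parameter to infinity and setting the others to zero. Second, for an arbitrary correlation matrix, the test based on the $\ell_1$ distance from the vector of $t$-statistics to $H_0$ is calibrated exactly by searching along the $K$ coordinate axes. Both results hold at every positive critical value, and both tests coincide with the MMS test if $K=2$.

The problem has a long history in biostatistics, where a violation of \eqref{eq:null} is called a qualitative interaction. For independent estimators, \citet{GS} find the least favorable configuration of the LR test, \citet{PG} treat the max (or range) statistic, and \citet{Silvapulle} provides exact critical values with estimated variance. \citet{OEH} allow for correlation by using the intersection-union principle \citep{Berger}, which is conservative here.

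The closest work is \citet{Kim}. She establishes uniform asymptotic validity of least favorable and two-step tests for any $K$ and any correlation, using the max, sum-of-squares, or LR statistic. Her least favorable critical value is a supremum over a $K$-dimensional orthant, which she brackets numerically. Her Proposition 1 evaluates it for the max statistic under nonnegative correlation. Our first result evaluates it for the LR statistic. It covers a family of statistics that also contains the max statistic, and we claim no novelty for that member. As for our second result, we know of no earlier exact reduction of the $K$-dimensional search that holds for $K\ge3$ and all nonsingular correlation matrices.

We begin by stating the problem and the main theorem, followed by feasible versions of the tests. We then ask what negative correlation does to the first result, extend the second to other cones, and work through an example with three parameters. Proofs are in the appendix.

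\section{Proposed Testing Procedures}

\subsection{Stating the Testing Problem}

Except in Section \ref{sec:feasible}, we maintain:

\begin{assumption}\label{as:normal}
The estimator satisfies $\hat\mu\sim\mathcal N(\mu,\Sigma)$ in $\R^K$, $K\ge2$. The matrix $\Sigma$ is known and positive definite, with standard deviations $\sigma_k$ and correlation matrix $R=(\rho_{jk})$.
\end{assumption}

Put $Z_k=\hat\mu_k/\sigma_k$ and $\theta_k=\mu_k/\sigma_k$, so that $Z=\theta+X$ with $X\sim\mathcal N(0,R)$. Inequalities for vectors and matrices are entrywise; in particular, $R\ge0$ means that no correlation is negative. We write $x_+=\max\{x,0\}$, $e_j$ for the $j$th unit vector, $\one$ for the vector of ones, and $\Phi,\phi$ for the standard normal c.d.f.\ and density.

All statistics below have the form
\[
T(z)=\min\{N(z),N(-z)\},
\]
where $N(z)$ measures the evidence against $\theta\le0$. We consider two kinds of $N$.

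\emph{LR-type statistics.} Fix a collection of subsets that covers $\{1,\dots,K\}$. Let $\Lambda$ be the set of vectors $\lambda\ge0$ whose support lies in one of these subsets, and put
\begin{equation}\label{eq:LR}
N(z)=\max\{\lambda'z:\ \lambda\in\Lambda,\ \lambda'R\lambda\le1\}.
\end{equation}
The leading case is $\Lambda=\R^K_+$. By duality, $N(z)$ is then the Mahalanobis distance from $z$ to $\R^K_-$, and
\[
T(Z)^2=\min_{\nu\in\R^K_+\cup\R^K_-}(Z-\nu)'R^{-1}(Z-\nu)
\]
is the LR statistic. The collection of singletons gives the max statistic, with $N(z)=\max_k(z_k)_+$.

\emph{The sum statistic.} Put
\begin{equation}\label{eq:sum}
N(z)=\sum_{k=1}^K(z_k)_+.
\end{equation}
Then $T(z)$ is the $\ell_1$ distance from $z$ to $H_0$.

In every case, $T$ vanishes exactly on $H_0$. For $K=2$, it equals $\min\{|z_1|,|z_2|\}$ whenever $z_1z_2<0$. The rejection probability at critical value $c$ is
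\[
\beta(\theta,c)=\Pr(T(\theta+X)>c).
\]
Because $\beta(-\theta,c)=\beta(\theta,c)$, the size of the test is $\sup_{\theta\ge0}\beta(\theta,c)$. This supremum is hard to find because raising $\theta_k$ increases $N(Z)$ but decreases $N(-Z)$. Thus $\beta$ is not monotone, and the origin need not be least favorable as it is in one-sided testing.

\subsection{Two Exact Calibrations}

Let $N_j$ be the function $N$ with coordinate $j$ left out. That is, we impose $\lambda_j=0$ in \eqref{eq:LR} or drop the $j$th term in \eqref{eq:sum}. Define
\[
q_j(c)=\Pr(N_j(X)>c).
\]
This is the rejection probability at ``$\theta_j=\infty$ and $\theta_k=0$ for $k\ne j$.'' For the LR statistic, $N_j(X)^2$ has the chi-bar-square distribution of a one-sided problem in $K-1$ dimensions \citep{Kudo}.

\begin{definition}[Proposed Tests]\label{def:test}
Let $\alpha\in(0,1/2)$. Reject $H_0$ if $T(Z)>c_\alpha$, where $c_\alpha$ is the smallest $c>0$ with $S(c)\le\alpha$ and:
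\begin{itemize}
\item[(i)] If $R\ge0$, then $T$ is any LR-type statistic or the sum statistic, and $S(c)=\max_jq_j(c)$.
\item[(ii)] Otherwise, $T$ is the sum statistic, and $S(c)=\max_j\sup_{t\ge0}\beta(te_j,c)$.
\end{itemize}
\end{definition}

The line searches in (ii) are short. On the event $\{Z_j>c\}$, the sum test rejects if and only if $N_j(-Z)>c$. Hence $|\beta(te_j,c)-q_j(c)|\le\Phi(c-t)$, which is below $3\cdot10^{-7}$ once $t\ge c+5$.

Following MMS, we call a test \emph{nonconservatively valid} if its size equals $\alpha$.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:normal} hold and let $c>0$.
\begin{itemize}
\item[(i)] If $R\ge0$, then for every LR-type statistic and for the sum statistic,
\begin{equation}\label{eq:corner}
\sup_{\theta\in H_0}\beta(\theta,c)=\max_{j}\,q_j(c).
\end{equation}
\item[(ii)] For every $R$, the sum statistic satisfies
\begin{equation}\label{eq:axis}
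\sup_{\theta\in H_0}\beta(\theta,c)=\max_{j}\,\sup_{t\ge0}\beta(te_j,c).
\end{equation}
\end{itemize}
Consequently, the tests in Definition \ref{def:test} are nonconservatively valid.
\end{theorem}

If $K=2$, then $q_j(c)=\Phi(-c)$ and the two axes are interchangeable, so we recover Theorem 2.1 of MMS for $|\rho_{12}|<1$. For every $K$, the critical value in case (i) is strictly below the intersection-union critical value. The latter is the $1-\alpha$ quantile of $N(X)$, and $\Pr(N(X)>c)>q_j(c)$ for all $j$.

The two parts hold for different reasons. For (i), we follow the strategy of \citet{GS} and move one coordinate at a time to $0$ or $\infty$. For LR-type statistics and $\theta\ge0$, we prove that
\begin{equation}\label{eq:step}
\beta(\theta,c)\le\tau_j\,\beta(\theta-\theta_je_j,c)+(1-\tau_j)\,q_j(c),\qquad\tau_j=2\Phi(-\theta_j).
\end{equation}
Under independence, one can condition on the other estimators and use the monotone likelihood ratio of $Z_j$. With correlation, we condition instead on the residuals from regressing $X$ on $X_j$. The test then rejects if $X_j$ lies in an interval. For the max statistic, each endpoint of this interval either stands still or moves one for one with $\theta_j$. For the LR statistic, the endpoints move along parabolic arcs and the relevant density ratio need not be monotone. Lemma \ref{lem:scalar} shows that the inequality we need nevertheless survives. The sum statistic is handled in (i) by combining (ii) with the reflection argument of MMS.

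For (ii), observe that $N(z)-N(-z)=\one'z$. The hyperplane $\{\one'z=0\}$ therefore cuts the nonrejection region into two convex pieces. The probability of each piece is log-concave in $\theta$, so it cannot increase as long as we stay on the appropriate side of a hyperplane through $\theta$. These two linear restrictions can always be met at a point on one of the axes.

\subsection{Feasible Tests}\label{sec:feasible}

The weights in \eqref{eq:step} do not depend on $c$. This yields an exact finite-sample result when the covariance matrix is known up to scale, as in the normal linear model.

\begin{proposition}\label{prop:scale}
Let $\hat\mu\sim\mathcal N(\mu,s^2\Sigma_0)$, where $\Sigma_0\ge0$ is known and positive definite. Let $\hat s>0$ be independent of $\hat\mu$, and suppose that the law of $V=\hat s/s$ is free of unknown parameters. Then for every LR-type statistic and every $c>0$, the vector $Z/V$ of $t$-statistics satisfies
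\[
\sup_{\mu\in H_0}\Pr(T(Z/V)>c)=\max_j\Pr(N_j(X)>cV).
\]
\end{proposition}

In most applications, normality holds only asymptotically and the whole covariance matrix is estimated. Like MMS and \citet{Kim}, we then ask for validity that is uniform over data generating processes.

\begin{assumption}\label{as:asy}
Each process in the set $\mathcal P$ has parameters $(\mu,\sigma,R)$, and the eigenvalues of $R$ are bounded away from zero on $\mathcal P$. The estimator $\hat R$ is a positive definite correlation matrix. Along any sequence of sample sizes $n\to\infty$ and of processes whose correlation matrices converge to some $R$,
\[
X_n\equiv\bigl(\sqrt n(\hat\mu_k-\mu_k)/\sigma_k\bigr)_{k\le K}\overset{d}{\to}\mathcal N(0,R),\qquad
\hat\sigma_k/\sigma_k\overset{p}{\to}1,\qquad\hat R\overset{p}{\to}R.
\]
\end{assumption}

\begin{definition}[Feasible Tests]\label{def:feasible}
Apply Definition \ref{def:test} with $\sqrt n\hat\mu_k/\hat\sigma_k$ in place of $Z_k$ and $\hat R$ in place of $R$. Use case (i) if $R\ge0$ throughout $\mathcal P$, whatever the signs in $\hat R$. Use case (ii) otherwise.
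\end{definition}

\begin{proposition}\label{prop:feasible}
Under Assumption \ref{as:asy}, the feasible tests satisfy
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ \mu\in H_0}P(\text{reject})\le\alpha.
\]
If for some fixed $(\sigma,R)$ the set $\mathcal P$ contains a process for every $\mu\ge0$, then the supremum converges to $\alpha$.
\end{proposition}

\section{Can the Restriction on Correlations be Dropped?}

MMS compute that, for moderately negative correlation, their critical value agrees with the one-sided one to fifteen decimals. One might therefore hope that \eqref{eq:corner} extends to all correlation matrices near the identity. It does not.

\begin{proposition}\label{prop:sharp}
Let $T$ be an LR-type statistic or the sum statistic, and let $c>0$. If $\rho_{jk}<0$ for all $k\ne j$, then $\beta(te_j,c)>q_j(c)$ for all large $t$. In particular, if all correlations equal $\rho$, then \eqref{eq:corner} holds if and only if $\rho\ge0$.
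\end{proposition}

For $K=2$, the one-sided critical value thus overrejects for every $\rho\in(-1,0)$, although often by a negligible amount. On the other hand, negative correlations complicate only those coordinates that they involve.

\begin{proposition}\label{prop:partial}
Let $I=\{j:\rho_{jk}<0\text{ for some }k\}$. For every LR-type statistic and $c>0$, the size of the test is the larger of
\[
\max_jq_j(c)\qquad\text{and}\qquad\sup\{\beta(\theta,c):\theta\ge0,\ \theta_k=0\text{ for }k\notin I\}.
\]
\end{proposition}

We leave two questions open. We do not know whether \eqref{eq:axis} holds for the LR and max statistics when $K\ge3$ and some correlations are negative. Nor does our proof of \eqref{eq:corner} cover the sum-of-squares statistic, $N(z)^2=\sum_k(z_k)_+^2$, except where it coincides with the LR statistic.

\section{Other Conic Null Hypotheses}

MMS extend their test to $H_0:\theta\in C\cup-C$, where $C$ is a cone with two edges, by a change of basis. The reduction to line searches holds for polyhedral cones with any number of edges, including those that no change of basis maps to an orthant.

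Let $C\subset\R^K$ have nonempty interior and be generated by $b_1,\dots,b_J$. Suppose that $\ell'b_j>0$ for all $j$ and some vector $\ell$. Define
\begin{equation}\label{eq:cone}
N(z)=\min\{\ell'x:\ x\in C,\ x-z\in C\},
\end{equation}
and define $T$ and $\beta$ from $N$ as before. Then $T$ is computed by linear programming and vanishes exactly on $C\cup-C$.

\begin{proposition}\label{prop:cone}
For every $R$ and $c>0$, the statistic based on \eqref{eq:cone} satisfies
\[
\sup_{\theta\in C\cup-C}\beta(\theta,c)=\max_{j\le J}\,\sup_{t\ge0}\beta(tb_j,c).
\]
\end{proposition}

For $C=\R^K_+$, we get $N(z)=\sum_k\ell_k(z_k)_+$, so Theorem \ref{th:main}(ii) holds with arbitrary positive weights. One choice has an economic meaning. Suppose that $\mu_k$ is the treatment effect in group $k$ and that $\ell_k$ is $\sigma_k$ times that group's population share. Then $T(Z)$ is the estimated gain from targeting treatment, relative to the better of treating everyone and treating no one. This gain is a familiar object; see \citet{LB} for a test concerning the benefit of personalization.

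\section{A Worked Example}

Let $K=3$ and $R\ge0$, and consider the LR test. Here $N_j(X)$ is the length of the projection of a bivariate standard normal vector on a wedge. The angle of the wedge is $\arccos\rho$, where $\rho$ is the correlation of the two remaining estimators. Theorem \ref{th:main} therefore gives the size in closed form:
\[
\sup_{\theta\in H_0}\beta(\theta,c)=\Phi(-c)+\frac{\arccos\rho_{\min}}{2\pi}\,e^{-c^2/2},\qquad\rho_{\min}=\min\{\rho_{12},\rho_{13},\rho_{23}\}.
\]
Only the smallest correlation matters. With $\rho_{\min}=0$, the $5\%$ critical value is about $2.06$, as in the independent case of \citet{GS}.

Now suppose that three treatments are compared with one control, with equal variances and equally sized arms. All correlations equal $1/2$, and the exact $5\%$ critical value is about $1.95$. The intersection-union test would instead solve
\[
\Phi(-c)+\tfrac14e^{-c^2/2}+\frac{3\arccos(1/3)-\pi}{2\pi}\,c\,\phi(c)=.05,
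\]
which gives about $2.13$.

\section{Conclusion}

The simple calibration of the bivariate sign congruence test carries over to any number of parameters. With nonnegative correlations, the LR test needs no search over parameter values. With arbitrary correlations, the sum test needs only line searches. These results determine size and do not rank the statistics by power. When several parameters are far from zero, a two-step procedure such as that of \citet{Kim} can be more powerful than a least favorable calibration.

\appendix
\section{Proofs}

We first establish four lemmas. In the first one, $N$ is given by \eqref{eq:LR} or \eqref{eq:sum}. In either case, $N(z)=\max_{\lambda\in\mathcal L}\lambda'z$ for a compact set $\mathcal L\subset\R^K_+$ that contains $0$ and all unit vectors; for the sum statistic, $\mathcal L=\{0,1\}^K$. Hence $N$ and $N_j$ are convex, Lipschitz, positively homogeneous, and nondecreasing in each coordinate. Also, $N\ge N_j$ and $N(z)\ge\max_k(z_k)_+$.

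\begin{lemma}\label{lem:basic}
Let $c>0$.
\begin{itemize}
\item[(a)] The functions $q_j(\cdot)$ and $\beta(\theta,\cdot)$ are Lipschitz on $(0,\infty)$, uniformly in $\theta\in\R^K$.
\item[(b)] $\liminf_{t\to\infty}\beta(te_j,c)\ge q_j(c)\ge\Phi(-c)$.
\item[(c)] If $Re_j\ge0$, then $\beta(te_j,c)\le q_j(c)$ for all $t\ge0$.
\item[(d)] For every $R$ and either formula for $S$ in Definition \ref{def:test}, $c_\alpha$ exists and $S(c_\alpha)=\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $N(z)>0$, a maximizing $\lambda$ has $\one'\lambda\ge1$. This is clear for \eqref{eq:sum}, and for \eqref{eq:LR} it follows from $1=\lambda'R\lambda\le(\one'\lambda)^2$. Thus $N(z)>c$ implies $N(z+\epsilon\one)>c+\epsilon$ for $\epsilon>0$. The total variation distance between the laws of $X$ and $X+\epsilon\one$ is at most $\epsilon(\one'R^{-1}\one)^{1/2}$. Therefore,
\[
\Pr\bigl(c<N(\theta+X)\le c+\epsilon\bigr)\le\epsilon(\one'R^{-1}\one)^{1/2}\quad\text{for all }\theta.
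\]
The same argument applies to $N_j$. Finally, $T(Z)\in(c,c+\epsilon]$ requires $N(Z)$ or $N(-Z)$ to lie in that interval.

(b) As $t\to\infty$, we have $N(X+te_j)\to\infty$ and, by compactness of $\mathcal L$, $N(-X-te_j)\to N_j(-X)$. Fatou's lemma and the symmetry of $X$ give the first inequality. The second holds because $N_j(X)\ge X_k$ for $k\ne j$.

(c) This is the reflection argument of MMS in $K$ dimensions. Let $r=Re_j\ge0$. Setting $\lambda_j$ to zero cannot increase $\lambda'R\lambda$ for $\lambda\ge0$, so this operation maps $\mathcal L$ into itself. Hence $N(z)=N_j(z)$ whenever $z_j\le0$. It follows that
\[
\beta(te_j,c)\le\Pr\bigl(X_j>-t,\,N_j(-X)>c\bigr)+\Pr\bigl(X_j\le-t,\,N_j(X)>c\bigr).
\]
Write $X=W+X_jr$, where $W$ is independent of $X_j$. The function $h(y)=\Pr(N_j(W+yr)>c)$ is nondecreasing. By the symmetry of $X$, the last bound equals
\[
\int_{-\infty}^th\phi+\int_{-\infty}^{-t}h\phi\ \le\ \int_{-\infty}^th\phi+\int_t^\infty h\phi\ =\ q_j(c).
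\]

(d) By (a) and (b), $S$ is continuous and nonincreasing, with $S(c)\ge\Phi(-c)$. Since $T(\theta+X)\le N(-X)$ for $\theta\ge0$, we also have $S(c)\le\Pr(N(X)>c)$, which tends to zero as $c\to\infty$.
\end{proof}

The next lemma is the core of the proof for LR-type statistics.

\begin{lemma}\label{lem:scalar}
Let $a\ge0$ and $B\in\R$. With the convention $\sup\emptyset=-\infty$, define
\[
m(t)=\sup\{y:2ay+(y-t-a)_+^2\le B\}\quad(t\in\R),\qquad m(\infty)=\sup\{y:2ay\le B\}.
\]
Then for $t\ge0$ and $\tau=2\Phi(-t)$,
\begin{align}
\Phi(m(-t))&\ge\tau\,\Phi(m(0)),\label{eq:left}\\
\Phi(m(t))&\ge\tau\,\Phi(m(0))+(1-\tau)\,\Phi(m(\infty)).\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
If $a=0$ and $B<0$, all terms vanish. Otherwise $m_0\equiv m(0)$ is finite. Because $\Phi$ is log-concave,
\begin{equation}\label{eq:lc}
x\mapsto\Phi(x-t)/\Phi(x)\ \text{ is nondecreasing and equals $\tau$ at }x=0.
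\end{equation}

\emph{Step 1: Proof of \eqref{eq:left}.} Let $y=\min\{m_0,(m_0)_+-t\}$. Then $2ay\le2am_0$ and $(y+t-a)_+\le(m_0-a)_+$, so $m(-t)\ge y$. If $m_0\ge0$, then $y=m_0-t$ and \eqref{eq:lc} gives the claim. If $m_0<0$, then $\Phi(y)$ is $\Phi(m_0)$ or $\Phi(-t)$, and both are at least $2\Phi(-t)\Phi(m_0)$.

\emph{Step 2: Reduction of \eqref{eq:right} to a critical point.} If $a=0$, then $m(t)=t+\sqrt B$ and $m(\infty)=\infty$. In that case \eqref{eq:right} is \eqref{eq:lc} at $x=-\sqrt B$.

Now let $a>0$, and put $M=m(\infty)=B/(2a)$ and $t^*=M-a$. For $t\ge t^*$, we have $m(t)=M\ge m_0$, so \eqref{eq:right} holds. We may therefore assume $t^*>0$. On $[0,t^*]$, solving the quadratic gives
\[
m(t)=t+\eta(t),\qquad\eta(t)=\sqrt{a^2+2a(t^*-t)}.
\]
With $\gamma=2(\Phi(M)-\Phi(m_0))$, inequality \eqref{eq:right} says that
\[
\Delta(t)\equiv\Phi(m(t))-\Phi(m_0)-\gamma\bigl(\Phi(t)-\tfrac12\bigr)\ge0.
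\]
We know that $\Delta(0)=0$ and $\Delta(t^*)\ge0$. If the claim fails, $\Delta$ therefore has a negative minimum at some $s\in(0,t^*)$. Write $\Delta'(t)=\phi(t)(L(t)-\gamma)$, where $L(t)=m'(t)\phi(m(t))/\phi(t)$. The first- and second-order conditions give
\[
L(s)=\gamma,\qquad L'(s)\ge0.
\]
We will deduce that $\Delta(s)\ge0$, a contradiction.

\emph{Step 3: Consequences of $L'(s)\ge0$.} Write $\eta=\eta(s)$ and $p=m'(s)=1-a/\eta\in(0,1)$. Then $m''(s)=-(1-p)^2/\eta$, and
\[
0\le(\log L)'(s)=s(1-p)-\eta p-\frac{(1-p)^2}{\eta p}.
\]
Equivalently, $s\ge x+1/x$ for $x=\eta p/(1-p)$. Hence
\begin{equation}\label{eq:two}
s\ge2\qquad\text{and}\qquad\eta\le s(1-p)/p.
\end{equation}
Put $v=s\eta p$. We have $m_0^2=\eta^2+2as=\eta^2+2s\eta(1-p)$. This identity and \eqref{eq:two} give
\begin{equation}\label{eq:three}
m_0^2\le\frac{v(1-p)(1+2p)}{p^2},\qquad m(s)^2=m_0^2+s^2+2v,\qquad\gamma=L(s)=pe^{-v}e^{-m_0^2/2}.
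\end{equation}

\emph{Step 4: A lower bound on $\Phi(m(s))-\Phi(m_0)$.} By \eqref{eq:three}, $m(s)\ge\sqrt{m_0^2+s^2}$. Also $m_0>0$. A change of variables gives
\[
\frac{\Phi(m(s))-\Phi(m_0)}{\Phi(s)-\frac12}\ge e^{-m_0^2/2}\int_0^s\frac{u}{\sqrt{m_0^2+u^2}}\,\frac{\phi(u)}{\Phi(s)-\frac12}\,du.
\]
Because $s\ge2$, the probability density $\phi(u)/(\Phi(s)-\frac12)$ on $[0,s]$ is at most $0.4/0.47<\sqrt3/2$. It therefore stochastically dominates the uniform distribution on $[0,2/\sqrt3]$. The function $u/\sqrt{m_0^2+u^2}$ is increasing, so the integral is at least its mean under that uniform distribution, which is
\[
\sqrt{1+k^2}-k=e^{-\operatorname{arsinh}k},\qquad k=\tfrac{\sqrt3}{2}m_0.
\]
By the last identity in \eqref{eq:three}, $\Delta(s)\ge0$ follows if $e^{-\operatorname{arsinh}k}\ge pe^{-v}$. With $\omega=-\log p>0$, this is the inequality $k\le\sinh(v+\omega)$.

\emph{Step 5: Verification.} We have $\sinh(v+\omega)\ge v\cosh\omega+\sinh\omega$, and so
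\[
\sinh^2(v+\omega)\ge4v\cosh\omega\sinh\omega=\frac{v(1-p)(1+p+p^2+p^3)}{p^2}.
\]
By \eqref{eq:three}, $k^2\le\frac34v(1-p)(1+2p)/p^2$. It remains to note that
\[
4(1+p+p^2+p^3)-3(1+2p)=(1-p)^2+3p^2+4p^3>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $T$ be an LR-type statistic and suppose that $Re_j\ge0$. Then \eqref{eq:step} holds for all $\theta\ge0$ and $c>0$.
\end{lemma}

\begin{proof}
Let $r=Re_j$ and let $\xi$ be standard normal. For $w\in\R^K$ with $w_j=0$, define
\[
g_w(t)=\Pr\bigl(N(w+\xi r-te_j)\le c\bigr)\quad(t\in\R),\qquad g_w(\infty)=\Pr\bigl(N_j(w+\xi r)\le c\bigr).
\]
We first show that, for $t\ge0$ and $\tau=2\Phi(-t)$,
\begin{equation}\label{eq:g}
g_w(-t)\ge\tau g_w(0),\qquad g_w(t)\ge\tau g_w(0)+(1-\tau)g_w(\infty).
\end{equation}

Because $\Lambda$ is a cone, maximizing along each of its rays gives
\[
N(z)^2=\max_{\lambda\in\Lambda}\,(2\lambda'z-\lambda'R\lambda).
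\]
Decompose $\lambda=\kappa+le_j$, where $\kappa\in\Lambda$, $\kappa_j=0$, and $l\ge0$. Put $a=\kappa'r\ge0$ and $B=c^2-2\kappa'w+\kappa'R\kappa$. At $z=w+yr-te_j$,
\[
2\lambda'z-\lambda'R\lambda-c^2=2ay+2l(y-t-a)-l^2-B.
\]
For given $\kappa$, either every $l\ge0$ is allowed or only $l=0$ is. Maximizing over $l$, we find that $N(z)\le c$ if and only if, for every $\kappa$,
\[
2ay+(y-t-a)_+^2\le B\ \text{ (first case)},\qquad 2ay\le B\ \text{ (second case)}.
\]
Likewise, $N_j(w+yr)\le c$ if and only if $2ay\le B$ for every $\kappa$. Each of these restrictions has the form $y\le m_\kappa(t)$ with $m_\kappa(t)\in[-\infty,\infty]$. Hence $g_w(t)=\inf_\kappa\Phi(m_\kappa(t))$ for $t\in\R\cup\{\infty\}$. Every $m_\kappa$ satisfies \eqref{eq:left} and \eqref{eq:right}: in the first case by Lemma \ref{lem:scalar}, and in the second because $m_\kappa$ is constant. Taking infima proves \eqref{eq:g}.

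Now write $-X=W+\xi r$, where $\xi=-X_j$. Then $W_j=0$ and $W$ is independent of $\xi$. Put $t=\theta_j$ and $\theta^0=\theta-te_j$. Condition on $W$ and set $w=W-\theta^0$, so that
\[
-Z=w+\xi r-te_j,\qquad Z=-w+(-\xi)r+te_j.
\]
The event $\{N(-Z)\le c\}$ is a lower half-line in $\xi$ and has probability $g_w(t)$. The event $\{N(Z)\le c\}$ is an upper half-line and has probability $g_{-w}(-t)$. (Either may be empty or the whole line.) The conditional rejection probability is therefore $\bigl(1-g_w(t)-g_{-w}(-t)\bigr)_+$. By \eqref{eq:g}, it is at most
\[
\tau\bigl(1-g_w(0)-g_{-w}(0)\bigr)_++(1-\tau)\bigl(1-g_w(\infty)\bigr).
\]
Taking expectations gives
\[
\beta(\theta,c)\le\tau\beta(\theta^0,c)+(1-\tau)\Pr\bigl(N_j(-X-\theta^0)>c\bigr).
\]
The last probability is at most $q_j(c)$ because $\theta^0\ge0$.
\end{proof}

The final lemma uses the theorem of \citet{Prekopa} that marginals of log-concave functions are log-concave. In particular, $\theta\mapsto\Pr(\theta+X\in D)$ is log-concave for every convex set $D$.

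\begin{lemma}\label{lem:edge}
Let the cone $C$ generated by $b_1,\dots,b_J$ have nonempty interior, and let $\ell'b_j>0$ for all $j$. Let $N:\R^K\to\R$ be convex, with $N(0)=0$ and
\[
N(z)-N(-z)=\ell'z,\qquad N(z-b)\le N(z)\qquad(z\in\R^K,\ b\in C).
\]
Then for every $c>0$ and $\theta\in C$, there exist $j$ and $t\ge0$ with $\beta(\theta,c)\le\beta(tb_j,c)$.
\end{lemma}

\begin{proof}
Let $D=\{z:\ell'z\ge0,\ N(-z)\le c\}$. This set is convex, contains $0$, and satisfies $D+C\subseteq D$. We have $T(z)=N(-z)$ if $\ell'z\ge0$ and $T(z)=N(z)$ if $\ell'z\le0$. Thus $\{T\le c\}=D\cup-D$, and the two pieces overlap only within a hyperplane. With $G(\nu)=\Pr(\nu+X\in D)$,
\begin{equation}\label{eq:split}
1-\beta(\nu,c)=G(\nu)+G(-\nu)\quad\text{for all }\nu\in\R^K.
\end{equation}
The function $G$ is positive, smooth, and log-concave. Define
\[
u_k=b_k'(\nabla\log G)(\theta),\qquad v_k=b_k'(\nabla\log G)(-\theta).
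\]
The set $D-b_k$ contains $D$. It also contains $(C-b_k)\cap\{\ell'z<0\}$, which is disjoint from $D$ and has nonempty interior. So $G(\theta+b_k)>G(\theta)$, and concavity of $\log G$ gives $u_k>0$.

Write $\theta=\sum_kx_kb_k$ with $x_k\ge0$. Choose $j$ to maximize $v_j/u_j$, and put $t=\sum_kx_ku_k/u_j$. Then $tu_j=\sum_kx_ku_k$ and $tv_j\ge\sum_kx_kv_k$. The tangent inequalities for $\log G$ at $\theta$ and at $-\theta$ yield
\begin{align*}
\log G(tb_j)&\le\log G(\theta)+tu_j-\textstyle\sum_kx_ku_k=\log G(\theta),\\
\log G(-tb_j)&\le\log G(-\theta)-tv_j+\textstyle\sum_kx_kv_k\le\log G(-\theta).
\end{align*}
The claim now follows from \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

By symmetry, it suffices to consider $\theta\ge0$. Part (ii) is Lemma \ref{lem:edge} with $b_j=e_j$ and $\ell=\one$.

In part (i), the left side of \eqref{eq:corner} is at least the right side by Lemma \ref{lem:basic}(b). For the sum statistic, the reverse inequality follows from part (ii) and Lemma \ref{lem:basic}(c). For an LR-type statistic, apply Lemma \ref{lem:step} to $j=1,\dots,K-1$ in turn, and then apply Lemma \ref{lem:basic}(c) to the remaining vector $\theta_Ke_K$. This gives
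\begin{equation}\label{eq:mixture}
\beta(\theta,c)\le\sum_{j=1}^K\pi_jq_j(c),
\end{equation}
where $\pi_j=\tau_1\cdots\tau_{j-1}(1-\tau_j)$ for $j<K$ and $\pi_K=\tau_1\cdots\tau_{K-1}$. These weights are nonnegative and sum to one, which proves \eqref{eq:corner}.

In both cases of Definition \ref{def:test}, the size is therefore $S(c_\alpha)$. It equals $\alpha$ by Lemma \ref{lem:basic}(d).

\subsection{Proof of Proposition \ref{prop:scale}}

By homogeneity of $T$ and independence, the rejection probability is $E\beta(\theta,cV)$. The weights in \eqref{eq:mixture} depend only on $\theta$. For $\theta\ge0$, we thus have
\[
E\beta(\theta,cV)\le\sum_j\pi_jEq_j(cV)\le\max_jEq_j(cV).
\]
Conversely, Lemma \ref{lem:basic}(b) and Fatou's lemma give $\liminf_{t\to\infty}E\beta(te_j,cV)\ge Eq_j(cV)$ for each $j$.

\subsection{Proof of Proposition \ref{prop:feasible}}

Take any sequence of sample sizes and of processes that satisfy $H_0$. After passing to a subsequence, the correlation matrices converge to a positive definite $R$, and $R\ge0$ in case (i). Let $T$, $\beta$, $S$, and $c_\alpha$ refer to this limit, and let $\hat T$ and $\hat c$ be the feasible statistic and critical value. Put $\theta_n=(\sqrt n\mu_k/\sigma_k)_{k\le K}$, which need not be bounded.

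We first show that, for each fixed $c>0$,
\begin{equation}\label{eq:approx}
\Pr(\hat T>c)-\beta(\theta_n,c)\to0.
\end{equation}
The vector of $t$-statistics is $H^{-1}(\theta_n+X_n)$, where $H=\operatorname{diag}(\hat\sigma_k/\sigma_k)$. The cone $\Lambda$ is invariant under $H$. An LR-type statistic $\hat T$ is therefore obtained by evaluating \eqref{eq:LR} at $\pm(\theta_n+X_n)$ with $H\hat RH$ in place of $R$. Since $H\hat RH\overset{p}{\to}R$, for every $\epsilon>0$ we have
\[
(1-\epsilon)T(\theta_n+X_n)\le\hat T\le(1+\epsilon)T(\theta_n+X_n)
\]
with probability approaching one. The same bounds are immediate for the sum statistic. By Skorokhod's representation, we may compute the law of $T(\theta_n+X_n)$ on a space where $X_n\to X$ almost surely. There, $T(\theta_n+X_n)-T(\theta_n+X)\to0$ because $T$ is Lipschitz. Lemma \ref{lem:basic}(a) now gives \eqref{eq:approx}.

Next, for fixed $c$, the value $S(c)$ is continuous in the correlation matrix. Indeed, $\mathcal N(0,R)$ is continuous in total variation, and a small change in $R$ changes $N$ and $N_j$ by at most a factor $1\pm\epsilon$, which Lemma \ref{lem:basic}(a) controls. Take $0<\delta<\min\{\alpha,\frac12-\alpha\}$. Since $S(c_{\alpha\pm\delta})=\alpha\pm\delta$, we get $c_{\alpha+\delta}\le\hat c\le c_{\alpha-\delta}$ with probability approaching one. By \eqref{eq:approx},
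\[
\beta(\theta_n,c_{\alpha-\delta})-o(1)\le\Pr(\hat T>\hat c)\le\beta(\theta_n,c_{\alpha+\delta})+o(1).
\]
By Theorem \ref{th:main}, the right side is at most $\alpha+\delta+o(1)$. Letting $\delta\to0$ proves the first claim.

For the second claim, use the given $(\sigma,R)$. Choose $\theta\ge0$ with $\beta(\theta,c_{\alpha-\delta})\ge\alpha-2\delta$, and set $\mu_k=\sigma_k\theta_k/\sqrt n$. The left side is then at least $\alpha-2\delta-o(1)$.

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $Z=X+te_j$. Then
\[
\beta(te_j,c)-q_j(c)=\Pr\bigl(T(Z)>c,\,N_j(-X)\le c\bigr)-\Pr\bigl(T(Z)\le c,\,N_j(-X)>c\bigr).
\]
The first event contains $\{X_j<-c-t,\ X_k>c\text{ for all }k\ne j\}$. Because every $\rho_{jk}$ is negative, the conditional probability that $X_k>c$ for all $k\ne j$, given $X_j=y$, tends to one as $y\to-\infty$. The first probability is thus at least
\[
(1-o(1))\,\Phi(-c-t)=\exp\{-t^2/2+O(t)\}.
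\]
On the second event, $N(-Z)\ge N_j(-X)>c$. Hence $N(Z)\le c$, and so $Z\le c\one$. Fix $k\ne j$. It follows that $X_j-\rho_{jk}X_k\le2c-t$, and this variable has variance $1-\rho_{jk}^2$. The second probability is thus at most
\[
\exp\bigl\{-t^2/\bigl(2(1-\rho_{jk}^2)\bigr)+O(t)\bigr\},
\]
which is of smaller order than the first. For the last claim, apply this to a $j$ that maximizes $q_j(c)$ if $\rho<0$, and apply Theorem \ref{th:main}(i) if $\rho\ge0$.

\subsection{Proof of Proposition \ref{prop:partial}}

Both quantities are lower bounds on the size, the first by Lemma \ref{lem:basic}(b). For the upper bound, take $\theta\ge0$ and apply Lemma \ref{lem:step} to each $j\notin I$ in turn. This bounds $\beta(\theta,c)$ by a convex combination of the $q_j(c)$ and of the rejection probability at a nonnegative vector supported on $I$.

\subsection{Proof of Proposition \ref{prop:cone}}

The program \eqref{eq:cone} is feasible because $C-C=\R^K$, and its objective is nonnegative. Its value is convex in $z$ and is zero at $z=0$. If $x$ is feasible for $z$ and $b\in C$, then $x$ is feasible for $z-b$, so $N(z-b)\le N(z)$. The map $x\mapsto x-z$ is a bijection from the feasible set for $z$ to that for $-z$, so $N(-z)=N(z)-\ell'z$. Lemma \ref{lem:edge} and the identity $\beta(-\theta,c)=\beta(\theta,c)$ complete the proof.

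\end{document}
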